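# Private WaveCluster: Connectivity Costs the Logarithm of the Perimeter

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private versions of WaveCluster are guaranteed to be accurate only when the density threshold has a slack of order $\epsilon^{-1}\log N$, where $N$ is the number of grid cells. We ask how much slack is needed if a fraction $\alpha$ of the cells may receive the wrong cluster label. The answer is $\Theta(\epsilon^{-1}\log\min\{P/\alpha,\epsilon/\delta\})$, where $P$ is the total perimeter of the clusters in units of the side of the domain. The upper bound comes from a near-linear-time technique, PrivTOUR, which perturbs an Euler tour of the clusters. Its slack is independent of the resolution, however thin the bridges and gaps are, and no post-processing of Laplace-noised counts can match this. The lower bound comes from two interleaved spirals. On them, every private algorithm whose slack is below a small multiple of $\epsilon^{-1}\log P$ is asymptotically no better than random guessing.

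## 1. Introduction

WaveCluster [1] counts records on a grid, smooths the counts with a wavelet, and returns the connected components of the cells whose values reach a density threshold. The last step is delicate for privacy, because one cell can decide whether two large regions form one cluster or two.

Chen, Yu and Chirkova [2] gave three private versions of WaveCluster, called PrivQT, PrivTHR and PrivTHR$_{EM}$, and assessed them in two ways. Their theorems concern every cell, and leave a margin of $O(\epsilon^{-1}\log N)$ around the threshold. We call such a margin the *slack*. Their experiments instead use average measures, among them OCM and 2CE, which forgive a few wrong labels. The logarithm in the theorems comes from a union bound over cells. Is it still needed if only 99% of the cells must be labeled correctly?

For deciding which cells are significant it is not, since Laplace noise rarely exceeds $O(1/\epsilon)$. For cluster labels the answer is less clear. Rare errors still break long thin bridges and fill long thin gaps, as observed on the bridged and spiral datasets of [2].

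We show that the least slack compatible with expected error $\alpha$ is

$$\Theta\!\left(\frac1\epsilon\,\log\min\Big\{\frac P\alpha,\ \frac\epsilon\delta\Big\}\right).$$

Here $P$ bounds the total perimeter of the clusters when the domain is scaled to the unit square. It stays bounded when a fixed piecewise smooth shape is drawn on finer grids, and it never exceeds $2\sqrt N$.

We first propose PrivTOUR, which has slack $O(\epsilon^{-1}\log(P/\alpha))$ under pure differential privacy and accommodates any wavelet. It reports which of a few probe cells are connected without revealing the route between them. In contrast, every technique that perturbs cells independently needs slack $\Omega(\epsilon^{-1}\log N)$ even to separate two rectangles. This includes the three techniques above.

We then show that $\log P$ cannot be avoided, even with only two clusters. At the finest scale, a density gap of $c\,\epsilon^{-1}\log N$ for a small constant $c$ forces OCM and 2CE to be at least $\frac12-N^{-\Omega(1)}$. A gap larger by a constant factor permits exact recovery. The proof rests on a sharp threshold for a basic problem: the prefix parities of $n$ bits can be privately predicted with constant advantage only when the privacy parameter is at least $(1-o(1))\ln n$.

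Our results are asymptotic. The constants are large and unoptimized, and we report no experiments.

## 2. Related Work

The closest work after [2] is that of Qiu and Yi [3] on private DBSCAN. They extend the sandwich guarantee of Gan and Tao [4] by an additive slack, and prove that slack logarithmic in the resolution is necessary and sufficient. We borrow the sandwich formulation. Their guarantee must hold for every cluster, and their lower bound hides one tiny cluster among many locations. It therefore says nothing once a few cells may be wrong. To our knowledge, neither a resolution-independent upper bound nor a lower bound growing with the resolution was known in that setting.

Sealfon [5] introduced private weights on a public graph. In this model, independent perturbation of the weights is worst-case optimal for spanning trees and matchings [6], and distances among a few terminals have been studied in [7]. For private graphs, He et al. [8] bound the misclassification rate of clustering by a packing argument, and Kalemaj et al. [9] estimate the number of components.

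Several of our tools are known. We use truncated Laplace noise [10] and randomized response [11]. Euler tours of spanning forests are standard in dynamic connectivity [12] and have been applied to non-private DBSCAN [13]. Lemma 1 is related to amplification by subsampling [14] and to purification [15]. Generic purification pays for the logarithm of the number of outputs, which is $\Theta(s\log s)$ for partitions of $s$ probes, whereas we pay $O(\log s)$. Lemma 3 is inspired by Landau's entropy–energy argument against order in one-dimensional spin systems (see [16]).

## 3. Preliminaries

### 3.1 Differential Privacy

Two databases are neighbors if one is obtained from the other by adding a record.

**Definition 1** (see [17]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]+\delta$ for all neighbors $D,D'$ and all events $O$. We omit $\delta$ when it is zero.

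We assume $0<\epsilon\le1$ throughout. For databases $j$ steps apart, iterating the definition gives

$$\Pr[\mathcal A(D)\in O]\le e^{j\epsilon}\big(\Pr[\mathcal A(D')\in O]+\delta/\epsilon\big).\tag{1}$$

### 3.2 WaveCluster

Let $W$ be the average subband of the wavelet transform, indexed by a $g\times g$ array $V$ of $N=g^2$ cells. We scale $W$ so that one record changes it by at most 1 in $\ell_1$ norm. Our upper bounds use nothing else about the wavelet. Our lower bounds use the Haar transform, for which $W_v$ is the number of records in the region covered by $v$.

Cells are adjacent if they share a side ($\Delta=4$ neighbors), or alternatively a side or a corner ($\Delta=8$). All results hold for both conventions.

A *clustering* is a labeling $C:V\to\{0,1,2,\dots\}$. Label 0 means noise, and each positive label defines a cluster. The distance $d(C,C')$ is the least fraction of cells on which $C$ and $C'$ differ, over all renamings of the positive labels. For $X\subseteq V$, let $\mathrm{cc}(X)$ be the clustering whose clusters are the components of $X$. The *perimeter* $\mathrm{per}(X)$ is $1/g$ times the number of side-sharing pairs with exactly one cell in $X$.

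WaveCluster returns $\mathrm{cc}(\{v:W_v\ge t\})$, where $t$ is a percentile of the positive values of $W$. We treat $t$ as given. By composition, it may come from any private selection rule, such as those of [2]. Within each of our hard families, all matrices have the same multiset of values, so the lower bounds also apply when a percentile is given instead.

**Definition 2.** For a slack $\gamma>0$, let
$$A=\{v:W_v\ge t+\gamma\},\qquad B=\{v:W_v>t-\gamma\}.$$
A clustering is *valid* if every component of $A$ lies in one of its clusters, and each of its clusters lies in one component of $B$. The error $\mathrm{err}(C)$ is the distance from $C$ to the nearest valid clustering.

If $A=B$, the true WaveCluster result is the only valid clustering, and $\mathrm{err}$ is the fraction of mislabeled cells.

The measures of [2] compare true and private labels on a set of test samples, which for us are cells. OCM is the fraction of samples on which they disagree under the best matching of classes. 2CE is the fraction of pairs of samples placed together by exactly one of the two labelings. Noise counts as a class here. If $A=B$ and all cells are tested, then $\mathrm{OCM}\le\mathrm{err}$ and $\mathrm{2CE}\le2\,\mathrm{err}$.

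**Problem Statement.** Determine $\gamma^*$, the infimum of the slacks for which some $(\epsilon,\delta)$-differentially private algorithm has $\mathbb E[\mathrm{err}]\le\alpha$ whenever $\mathrm{per}(A),\mathrm{per}(B)\le P$. Privacy must hold on all databases, whatever their perimeter.

## 4. Approaches

### 4.1 Baseline Approach (Baseline)

Let the $\xi_v$ be independent, with density proportional to $e^{-\epsilon|\xi|}$ on $(-\gamma,\gamma)$. The procedure SoftThreshold returns

$$X=\{v:W_v+\xi_v\ge t\}.$$

Baseline releases $\mathrm{cc}(X)$. Since $A\subseteq X\subseteq B$, this clustering is always valid.

**Discussion.** Baseline needs $\delta>0$, and its slack grows with $\log(1/\delta)$. Removing the truncation restores pure privacy but lets rare errors change the connectivity. Our second technique keeps the truncation and never releases $X$.

### 4.2 Private Euler Tour (PrivTOUR)

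Let $S$ be a set of $s$ *probe* cells chosen independently of the data. Changing one cell of $X$ can change the labels of half the probes. We therefore encode the partition of the probes as a successor map, in which only a constant number of entries can change.

Fix an order on the edges of the adjacency graph. Let $F_X$ be the spanning forest of the subgraph induced by $X$ that Kruskal's algorithm builds in this order.

Give each cell $v$ one *home port*, and one port $(v,e)$ for each edge $e$ at $v$. Fix a permutation $\rho$ of all ports whose cycles are the port sets of the individual cells. Let $\tau_X$ swap $(u,e)$ and $(v,e)$ for each $e=uv\in F_X$, and put $\pi_X=\rho\circ\tau_X$.

For a probe $q\in X$, iterate $\pi_X$ from the home port of $q$ until it next reaches the home port of a probe. Let $\sigma_X(q)$ be that probe, which may be $q$ itself. For a probe $q\notin X$, let $\sigma_X(q)=\bot$.

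**Algorithm 1: PrivTOUR**

**Input:** $W$, threshold $t$, budget $\epsilon$, integer $1\le r\le g$, failure probability $\beta\in(0,1)$
**Output:** A differentially private clustering

1. Cut $V$ into $s=r^2$ rectangular blocks with sides at most $\lceil g/r\rceil$.
2. Form $S$ by drawing one uniform probe from each block.
3. Set $\gamma=\frac{4\Delta}{\epsilon}\ln\frac{s(s+1)}{\beta}$ and compute $X$ by SoftThreshold.
4. For each $q\in S$ independently, set $\sigma'(q)=\sigma_X(q)$ with probability $1-\beta/s$. Otherwise draw $\sigma'(q)$ uniformly from $S\cup\{\bot\}$.
5. Label the probes with $\sigma'(q)=\bot$ as noise. Label the others by their components in the graph that the pairs $\{q,\sigma'(q)\}$ induce on them.
6. Give every cell the label of the probe in its block.

**Discussion.** The running time is $O(N\log N)$. The blocks only determine how the result is drawn, and connectivity is computed at full resolution. Two regions joined by a bridge one cell wide thus receive the same label, although the bridge itself may not appear in the output.

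## 5. Privacy and Utility Analysis

### 5.1 Privacy Analysis

The first lemma turns a weak guarantee with respect to $X$ into a strong one with respect to $W$.

**Lemma 1.** *Let $\Lambda=2e^{\epsilon\gamma}-1$. Let $f:2^V\to(0,\infty)$ satisfy $f(X)\le\Lambda f(X')$ whenever $X$ and $X'$ differ in one cell. If $X$ is drawn by SoftThreshold, then $\ln\mathbb E f(X)$ is an $\epsilon$-Lipschitz function of $W$ in $\ell_1$ norm.*

*Proof.* It suffices to vary one entry $W_v=t+u$. Let $\varphi(u)=\Pr[v\in X]$ and $\theta=1/(\Lambda-1)$. The function $\varphi$ is continuous, equals 0 for $u\le-\gamma$, and satisfies $\varphi(-u)=1-\varphi(u)$. On $[-\gamma,0]$,
$$\varphi(u)=\frac{e^{\epsilon u}-e^{-\epsilon\gamma}}{2(1-e^{-\epsilon\gamma})}.$$
Hence $\varphi'=\epsilon(\theta+\min\{\varphi,1-\varphi\})$ on $(-\gamma,\gamma)$.

Write $\mathbb Ef(X)=G(u)=\varphi f_1+(1-\varphi)f_0$, where $f_1$ and $f_0$ are the expectations with $v$ forced into and out of $X$. These do not depend on $u$, and they are within a factor $\Lambda$ of each other. So $\min\{f_0,f_1\}\ge\theta|f_1-f_0|$, and on $(-\gamma,\gamma)$,
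$$G\ge|f_1-f_0|\,\big(\theta+\min\{\varphi,1-\varphi\}\big)=|G'|/\epsilon.$$
On either side of this interval $G$ is constant. ∎

**Lemma 2.** *The cycles of $\sigma_X$ on $S\cap X$ are the nonempty intersections of $S$ with the components of $X$. If $X$ and $X'$ differ in one cell, then $\sigma_X$ and $\sigma_{X'}$ differ at no more than $4\Delta$ probes.*

*Proof.* Start from $\rho$ and insert the edges of $F_X$ one at a time. Each insertion composes the permutation with a transposition of ports in different cycles, which merges those cycles. Thus the ports of each component of $X$ form one cycle of $\pi_X$. This proves the first claim.

Let $X'=X\cup\{v\}$. Kruskal's algorithm rejects an edge exactly when earlier edges connect its endpoints, so an edge rejected for $X$ is also rejected for $X'$. Hence $F_{X'}\setminus F_X$ consists of $j\le\Delta$ edges at $v$. If $j=0$, then $v$ is isolated in $X'$ and the forests coincide. Otherwise $|F_{X'}|\ge|F_X|+1$, so $|F_X\setminus F_{X'}|\le j-1$. In both cases $\pi_X$ and $\pi_{X'}$ differ at no more than $2(2\Delta-1)$ ports.

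For each probe $q\in X$, consider the ports visited by $\pi_X$ from the home port of $q$ up to, but excluding, the arrival at the home port of $\sigma_X(q)$. These stretches are disjoint. The successor of $q$ changes only if its stretch contains a port where the permutations differ. The only other entry that can change is that of $v$, if $v$ is a probe. The total is at most $4\Delta-1$. ∎

**Theorem 1.** *Baseline with $\gamma=\epsilon^{-1}\ln(1+\epsilon/\delta)$ is $(\epsilon,\delta)$-differentially private. PrivTOUR is $\epsilon$-differentially private.*

*Proof.* The first claim is the usual guarantee for truncated noise [10]. For an event $O$, apply Lemma 1 to $f=\mathbf 1_O+\theta$, where $\theta=1/(\Lambda-1)=\delta/(2\epsilon)$. The resulting additive term is $(e^\epsilon-1)\theta\le\delta$.

For PrivTOUR, fix $S$ and a value of $\sigma'$. Let $f(X)$ be the probability that Line 4 produces this value from $X$. It is a product of $s$ factors, each between $\beta/(s(s+1))$ and 1. By Lemma 2, changing one cell alters at most $4\Delta$ factors. It therefore changes $f$ by a factor of at most $e^{\epsilon\gamma}\le\Lambda$. Lemma 1 shows that $\sigma'$ is $\epsilon$-differentially private, and Lines 5–6 are post-processing. ∎

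### 5.2 Utility Analysis

**Theorem 2.** *With probability at least $1-\beta$, PrivTOUR agrees with a valid clustering on all probes. Moreover,*
$$\mathbb E[\mathrm{err}]\le\frac{\mathrm{per}(A)+\mathrm{per}(B)}{r}+\beta,$$
*and $\mathbb E[\mathrm{err}]\le\beta$ if $r=g$.*

*Proof.* Let $q(v)$ be the probe in the block of $v$. With probability at least $1-\beta$, Line 4 resamples nothing. By Lemma 2, the output is then $\hat C(v)=\mathrm{cc}(X)(q(v))$, up to renaming. This proves the first and last claims. It remains to bound $\mathbb E[\mathrm{err}(\hat C)]$.

Define a clustering $C^*$ as follows.

- If $v\in A$, then $C^*(v)=\mathrm{cc}(X)(v)$.
- If $v\in B\setminus A$ and $q(v)$ lies in the same component of $B$ as $v$, then $C^*(v)=\hat C(v)$.
- Otherwise $C^*(v)=0$.

Each component of $A$ lies in a component of $X$, so it receives one positive label. All cells carrying the label of a component of $X$ lie in the component of $B$ that contains it. Hence $C^*$ is valid.

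For $Z\subseteq V$, call $v$ *$Z$-bad* if $\mathrm{cc}(Z)$ gives different labels to $v$ and $q(v)$. Suppose that $v$ is neither $A$-bad nor $B$-bad. If $v\in A$, then $v$ and $q(v)$ are connected in $A\subseteq X$. If $v\in B\setminus A$, the second rule applies. If $v\notin B$, then $q(v)\notin B$ and $\hat C(v)=0$. In each case $C^*(v)=\hat C(v)$.

To count $Z$-bad cells, route each $v$ along its row to the column of $q(v)$, and then along that column to $q(v)$. The route of a $Z$-bad cell uses a pair counted by $\mathrm{per}(Z)$.

Consider a block of width $w_1$ and height $w_2$. A horizontal pair between its columns $j$ and $j+1$ carries $2j(w_1-j)/w_1\le w_1/2$ routes in expectation. A vertical pair between its rows $j$ and $j+1$ carries
$$\frac1{w_1}\cdot w_1\cdot\frac{2j(w_2-j)}{w_2}\le\frac{w_2}2.$$
Both loads are at most $g/r$. The expected fraction of $Z$-bad cells is therefore at most $(g/r)\cdot g\,\mathrm{per}(Z)/N=\mathrm{per}(Z)/r$. Take $Z=A$ and $Z=B$. ∎

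The privacy proof and the first claim use no geometry. On any graph of maximum degree $\Delta$, they give a valid clustering of any $s$ public vertices with slack $O(\Delta\epsilon^{-1}\log(2s/\beta))$, whatever the size of the graph.

## 6. Lower Bounds for the Quantitative Measures

Fix an integer $h\ge1$. In this section every cell is either *low*, with value 1, or *high*, with value $1+h$. We take $t=1+h/2$ and $\gamma\le h/2$. Then $A=B$ is the set of high cells, and $\mathrm{err}$ is the distance to the true result.

### 6.1 Two Rectangles

Call an algorithm *cellwise* if it applies independent $\epsilon$-differentially private randomizers to the records of the individual cells, and then uses only their outputs and the exact multiset of values of $W$. With the Haar transform, PrivQT, PrivTHR and PrivTHR$_{EM}$ are cellwise.

**Theorem 3.** *For $g\ge10$, there is a family of matrices whose high cells have perimeter at most 4, with the following properties.*

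1. *If an $(\epsilon,\delta)$-differentially private algorithm has $\mathbb E[\mathrm{err}]\le\alpha$ on every member, then $1-6\alpha\le e^{2h\epsilon}(6\alpha+\delta/\epsilon)$.*
2. *Every cellwise algorithm has $\mathbb E[\mathrm{err}]\ge\frac1{12}\big(1-\sqrt{e^{h\epsilon}/g}\big)$ on some member.*

*Proof.* In the base matrix, columns $\lfloor g/2\rfloor$ and $g$ are low and all other cells are high. A member of *type 0* raises one cell of column $g$. A member of *type 1* raises one cell of column $\lfloor g/2\rfloor$. All perimeters are at most $3+1/g$.

The two high rectangles each contain at least $N/3$ cells. They are separate in type 0 and joined in type 1, so true results of different types are at distance at least $1/3$. Let $O$ be the set of clusterings at distance less than $1/6$ from some true result of type 0. An output outside $O$ has error at least $1/6$ on type 0, and an output in $O$ has error at least $1/6$ on type 1.

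Members of different types are $2h$ records apart. Markov's inequality and (1) give the first claim.

For the second, fix a type and raise a cell in a uniformly random row. Relative to the base matrix, the likelihood ratio of the randomizers' outputs is an average of $g$ independent variables. Each has mean 1 and lies in $[0,e^{h\epsilon}]$, so the average has variance at most $e^{h\epsilon}/g$. Each type is therefore within total variation distance $\frac12\sqrt{e^{h\epsilon}/g}$ of the base matrix.

All members have the same multiset of values. So the probabilities of $O$ under the two types differ by at most $\sqrt{e^{h\epsilon}/g}$. Averaging the error over the two types gives the claim. ∎

Thus cellwise algorithms need slack $\Omega(\epsilon^{-1}\log N)$ for 1% error at perimeter 4, while PrivTOUR needs $O(1/\epsilon)$.

### 6.2 Prefix Parities

**Lemma 3.** *Let $n=R^k$ for integers $R\ge4$ and $k\ge1$. Let $\mathcal M:\{\pm1\}^n\to[-1,1]^n$ be a randomized map such that*
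$$\Pr[\mathcal M(x)\in O]\le e^\lambda\Pr[\mathcal M(x')\in O]+\zeta$$
*for all events $O$ and all $x,x'$ differing in one coordinate. Let $x$ be uniform, $y_i=x_1\cdots x_i$, and $a=\mathcal M(x)$. Then for every $b>0$,*
$$\frac1n\,\mathbb E\Big|\sum_i a_iy_i\Big|\le2\Big(e^{-b/R}+\frac{e^\lambda\,3^kR^b}{n}+\zeta\Big).$$

The idea is that negating a suffix of a positively biased sequence leaves a visible turning point. Privacy forces many positions to be plausible turning points, but a single sequence can have only a few.

*Proof.* Let $z_i=a_iy_i$, and let $\mu$ be the law of $z$. Let $T_i$ negate coordinates $i,\dots,n$. Flipping $x_i$ preserves the uniform distribution and replaces $y$ by $T_iy$. Averaging the privacy inequality over $x$ therefore gives, for every event $E$,

$$\mu(E)\le e^\lambda\mu(T_iE)+\zeta.\tag{2}$$

Place $1,\dots,n$ in order at the leaves of a complete $R$-ary tree. A node is *positive* if $z$ has positive sum over its leaves. An internal node is *flawed* if one of its children is not positive. Let $E_i$ be the set of $z$ for which leaf $i$ has at most $b$ flawed ancestors.

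*A biased sequence lies in many $E_i$.* Call a leaf *alive* if every node on its path from the root, including itself, is positive. The other leaves are partitioned by the highest non-positive nodes, so their sum is at most 0. Hence $\sum_iz_i$ is at most the number of alive leaves.

At each flawed node, a uniform random descent moves to a non-positive child with probability at least $1/R$. So the fraction of leaves that are alive and have more than $b$ flawed ancestors is at most $(1-1/R)^b$. Consequently,

$$\max\Big\{0,\sum_iz_i\Big\}\le ne^{-b/R}+\#\{i:z\in E_i\}.\tag{3}$$

*Every sequence lies in few $T_iE_i$.* Fix $z'$. Call a non-root node *turning* if $z'$ has positive sum on each of its left siblings and negative sum on each of its right siblings. A node has at most two turning children, because a child strictly between two of them would have a sum of both signs.

Give turning nodes weight 1 and other non-root nodes weight $1/R$. The children of any node have total weight at most 3. So the products of weights along the $n$ root-to-leaf paths sum to at most $3^k$.

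Suppose $z'=T_iz$ with $z\in E_i$. At every ancestor of $i$ that is not flawed for $z$, the path to $i$ enters a turning child. The product along this path is thus at least $R^{-b}$. It follows that

$$\#\{i:z'\in T_iE_i\}\le3^kR^b.\tag{4}$$

Take expectations in (3), apply (2) to each $E_i$, and use (4). This gives
$$\mathbb E\max\Big\{0,\sum_iz_i\Big\}\le ne^{-b/R}+e^\lambda3^kR^b+n\zeta.$$
Adding the same bound for $-\mathcal M$ completes the proof. ∎

**Discussion.** The lemma locates the threshold exactly. Fix $\kappa\in(0,1)$, and choose $R\ge3^{3/\kappa}$ and $b=\kappa k/3$. If $\lambda\le(1-\kappa)\ln n$ and $\zeta=0$, the bound is $n^{-\Omega_\kappa(1)}$. If $\lambda=(1+\kappa)\ln n$, randomized response recovers all bits, and hence all prefixes, with probability at least $1-n^{-\kappa}$.

Below we use $R=16$ and $b=k/10$. Then $3^kR^b\le\sqrt n$ and $e^{-b/R}\le n^{-1/444}$.

### 6.3 Two Spirals

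Two parallel tracks compute a running parity if they can swap sides. In the plane they cannot cross, but they can swap sides by making a half turn around a common center.

**Theorem 4.** *Let $n=16^k\ge16$ and $g\ge10n$. There is a family of matrices whose high cells form exactly two clusters, with total perimeter at most $10n$, and a set $U$ of at least $N/3$ cells that are high in every member, such that the following holds. On a uniformly random member, with $U$ as the test set, every $(\epsilon,\delta)$-differentially private algorithm has*
$$\mathbb E[\mathrm{OCM}],\ \mathbb E[\mathrm{2CE}]\ \ge\ \tfrac12-\eta,\qquad \eta=4n^{-1/444}+4e^{4h\epsilon}\big(n^{-1/2}+\delta/\epsilon\big).$$

*Proof.* **Construction.** Let $m=\lfloor(g-1)/(2n+2)\rfloor\ge4$, and write $\|v\|=\max\{|v_1|,|v_2|\}$. Choose integer coordinates so that $V$ contains every $v$ with $\|v\|\le(n+1)m$. For $1\le i\le n$, put $\ell_i=(i+1)m$, and define a half ring and a hook:

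$$L_i=\{v:\ v_1\le-2,\ \ im\le\|v\|\le\ell_i-2\},$$
$$H_i=\{(-1,\ell_i-2),\ (0,\ell_i-2),\ (0,\ell_i-1),\ (0,\ell_i)\}.$$

The set $U_i=L_i\cup H_i$ is connected through shared sides. Let $-U_i$ be its reflection through the origin, and let $U$ be the union of the $2n$ sets $\pm U_i$.

No two of these sets touch, even at a corner. Distinct half rings differ by at least 2 in norm or in first coordinate. Distinct hooks differ by at least $m-2\ge2$ in second coordinate. The only cell of $H_i$ that can touch a half ring is $(-1,\ell_i-2)$, and it touches only $L_i$.

For $x\in\{\pm1\}^n$, the high cells of the matrix $W^x$ are $U$ together with the *gates* $\pm(-x_i,im)$ for $2\le i\le n$. The gate $(-x_i,im)$ shares a side with $(0,im)\in U_{i-1}$ and with $(-2x_i,im)\in x_iU_i$. It touches no other set $\pm U_j$ and no other gate. Its reflection joins $-U_{i-1}$ to $-x_iU_i$.

There are therefore exactly two clusters. With $y_i=x_1\cdots x_i$, they are distinguished on $U$ by the sign $Y$ that equals $y_i$ on $U_i$ and $-y_i$ on $-U_i$. Flipping one bit of $x$ changes at most four cells, and hence at most $4h$ records. The number of high cells does not depend on $x$.

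**Size and perimeter.** There are $4j-3$ cells with $\|v\|=j\ge2$ and $v_1\le-2$, so
$$|U_i|=(m-1)(4im+2m-7)+4.$$
Thus $|U_i|\ge(i/n)|U_n|$, which gives $|U|\ge n|U_n|$. Also $|U|\ge3m^2n(n+1)$ and $g\le\frac52(n+1)m$, so $|U|\ge N/3$.

A half ring meets each row in at most one interval. It meets fewer than $g/2$ columns, each in at most two intervals. It therefore has at most $4g$ boundary pairs. A hook and a gate add at most $20\le g$ more. The perimeter is at most $2n\cdot5g/g=10n$.

**Reduction.** Run the algorithm on $W^x$. Give each output class $K$, including noise, an independent uniform sign $f_K$, and let $f(v)$ be the sign of the class of $v$. Put
$$a_i=\frac1{2|U_n|}\Big(\sum_{v\in U_i}f(v)-\sum_{v\in-U_i}f(v)\Big)\in[-1,1].$$
By (1), the map $x\mapsto a$ satisfies the hypothesis of Lemma 3 with $\lambda=4h\epsilon$ and $\zeta=e^\lambda\delta/\epsilon$.

Let $D_K=\sum_{v\in K\cap U}Y(v)$ and $D^*=\max_K|D_K|$. Then $2|U_n|\sum_ia_iy_i=\sum_Kf_KD_K$. By Jensen's inequality, the mean absolute value of this sum over the signs is at least $D^*$. Lemma 3 now gives

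$$\frac{\mathbb E D^*}{|U|}\le\frac2n\,\mathbb E\Big|\sum_ia_iy_i\Big|\le\eta.\tag{5}$$

**The two measures.** Match distinct classes $K$ and $K'$, possibly empty, to the true clusters $Y=1$ and $Y=-1$. The number of correctly labeled test cells is
$$\frac{|K\cap U|+D_K}2+\frac{|K'\cap U|-D_{K'}}2\le\frac{|U|}2+D^*.$$
So $\mathrm{OCM}\ge\frac12-D^*/|U|$.

The indicator that the two labelings treat an ordered pair $(u,v)$ consistently is
$$\mathbf 1[Y(u)\ne Y(v)]+\mathbf 1[u,v\text{ share an output class}]\,Y(u)Y(v).$$
Since $Y$ is balanced, the sum over $U\times U$ is $\frac12|U|^2+\sum_KD_K^2\le\frac12|U|^2+|U|D^*$. Removing the pairs with $u=v$ only increases the inconsistent fraction. So $\mathrm{2CE}\ge\frac12-D^*/|U|$ as well, and (5) completes the proof. ∎

**Discussion.** Take $n=\Theta(g)$, $h\le(\ln n)/(16\epsilon)$ and $\delta\le\epsilon/\sqrt n$. Both measures are then at least $\frac12-N^{-\Omega(1)}$ in expectation. With $h\ge4\epsilon^{-1}\ln N$, ordinary Laplace noise gives the exact result with probability at least $1-1/N$.

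The standard packing argument does not detect this hardness. If $j$ bits of $x$ are flipped, rounding their positions to a lattice of spacing about $\alpha n/j$ changes only an $O(\alpha)$ fraction of the labels on $U$. So $O(1/\alpha)^j$ clusterings approximate all results within $j$ flips, a number independent of $n$.

### 6.4 The Optimal Slack

**Theorem 5.** *There is an absolute constant $c_0>0$ such that, for the Haar transform and all $g\ge10$, $4\le P\le2g$, $0<\alpha\le c_0$ and $0\le\delta\le c_0\epsilon$,*
$$\gamma^*=\Theta\Big(\frac1\epsilon\ln Q\Big),\qquad Q=\min\Big\{\frac P\alpha,\frac\epsilon\delta\Big\},$$
*with absolute implied constants and $\epsilon/0=\infty$. The upper bound holds for every wavelet.*

*Proof.* Run PrivTOUR with $r=\min\{g,\lceil4P/\alpha\rceil\}$ and $\beta=\alpha/2$. By Theorems 1 and 2, it is private and has expected error at most $\alpha$, with slack $O(\epsilon^{-1}\ln(P/\alpha))$. If $\delta>0$, Baseline has zero error with slack $O(\epsilon^{-1}\ln(\epsilon/\delta))$. The better of the two gives the upper bound.

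Conversely, suppose that slack $\gamma$ is achievable. Put $h=\lceil2\gamma\rceil$, and assume $c_0\le1/12$. Theorem 3 gives $e^{2h\epsilon}\ge\frac1{14}\min\{1/\alpha,\epsilon/\delta\}$, so

$$\ln\min\{1/\alpha,\epsilon/\delta\}\le2h\epsilon+O(1).\tag{6}$$

We claim also that

$$\ln\min\{P,\epsilon/\delta\}\le8h\epsilon+O(1).\tag{7}$$

This is trivial when $P$ is below an absolute constant. Otherwise, let $n$ be the largest power of 16 with $n\le P/20$. Then $g\ge10n$ and $n>P/320$, and we may assume $n^{-1/444}\le1/32$. In Theorem 4 we have $|U|\ge N/3$, so $\mathrm{OCM}\le3\,\mathrm{err}$ and $\eta\ge\frac12-3\alpha\ge\frac14$. Hence $e^{4h\epsilon}(n^{-1/2}+\delta/\epsilon)\ge1/32$, which implies (7).

The product of the two minima in (6) and (7) is at least $Q$. Therefore
$$\ln Q\le10h\epsilon+O(1)\le20\gamma\epsilon+O(1).$$
Since $Q\ge1/c_0$, a small enough $c_0$ gives $\gamma\ge(\ln Q)/(40\epsilon)$. ∎

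## 7. Conclusion

We have determined, up to constant factors, the threshold slack that private WaveCluster needs when a small fraction of the labels may be wrong. For shapes of bounded perimeter, the factor $\log N$ comes from perturbing cells independently, and PrivTOUR removes it. For finely wound spirals, that factor is needed even to beat random guessing.

Two questions remain. One is whether the constants of PrivTOUR can be reduced enough to help at practical grid sizes. The other is whether total perimeter can be replaced by a scale-invariant measure of each cluster, which would benefit data with many round clusters of very different sizes.

## References

[1] G. Sheikholeslami, S. Chatterjee, and A. Zhang. WaveCluster: A multi-resolution clustering approach for very large spatial databases. *VLDB*, 1998.

[2] L. Chen, T. Yu, and R. Chirkova. WaveCluster with differential privacy. arXiv:1508.00192, 2015.

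[3] Y. Qiu and K. Yi. Approximate DBSCAN under differential privacy. arXiv:2508.08749, 2025.

[4] J. Gan and Y. Tao. DBSCAN revisited: Mis-claim, un-fixability, and approximation. *SIGMOD*, 2015.

[5] A. Sealfon. Shortest paths and distances with differential privacy. *PODS*, 2016.

[6] J. Imola, R. Pagh, and L. Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877, 2026.

[7] A recursive edge decomposition framework for private distance estimation and beyond. arXiv:2612.16185, 2026.

[8] W. He, H. Fichtenberger, and P. Peng. A differentially private clustering algorithm for well-clustered graphs. arXiv:2403.14332, 2024.

[9] I. Kalemaj, S. Raskhodnikova, A. Smith, and C. Tsourakakis. Node-differentially private estimation of the number of connected components. arXiv:2304.05890, 2023.

[10] Q. Geng, W. Ding, R. Guo, and S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. *AISTATS*, 2020.

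[11] S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 60, 1965.

[12] M. Henzinger and V. King. Randomized fully dynamic graph algorithms with polylogarithmic time per operation. *JACM*, 46, 1999.

[13] S. Shin, I. Shomorony, and P. Macgregor. Dynamic DBSCAN with Euler tour sequences. arXiv:2503.08246, 2025.

[14] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *FOCS*, 2008.

[15] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

[16] B. Simon and A. Sokal. Rigorous entropy-energy arguments. *J. Stat. Phys.*, 25, 1981.

[17] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9, 2014.
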